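# A Short Proof of Estimation Consistency for Joint Structural Estimation of Multiple Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Joint Structural Estimation Method of Ma and Michailidis (2016) estimates several related Gaussian graphical models by group lasso neighborhood selection followed by a maximum likelihood refit. We give a short proof of their main theorem, the Frobenius norm error bound, with the same tuning parameter, rate and probability. The refit is controlled by its stationarity equation and one matrix identity, which replace the usual auxiliary precision matrix, Taylor expansion and localization argument. The only results quoted are two textbook inequalities for Gaussian vectors and matrices. The original proof imposes a sample size condition that its theorem does not display. We use a condition of the same form and show by example that it cannot be dropped.

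**Keywords:** Gaussian graphical model, group lasso penalty, maximum likelihood refit, symmetrized Stein loss, consistency

## 1. Introduction

A Gaussian graphical model records conditional independence through the zeros of a precision matrix $\Omega=\Sigma^{-1}$. In high dimensions, one way to estimate $\Omega$ is to select a graph by penalized nodewise regressions (Meinshausen and Bühlmann, 2006) and then maximize the likelihood on that graph. Zhou et al. (2011) analyzed such a procedure for a single model. Ma and Michailidis (2016) introduced the Joint Structural Estimation Method (JSEM), which treats $K$ models at once and encodes their known similarities in a group lasso penalty. Majumdar and Michailidis (2022) extended it to multi-layered models, and Francheterre et al. (2026) use its refitting step.

The main theorem on JSEM bounds the Frobenius error of the refitted matrices. The only proof we know of is the original one, which follows Rothman et al. (2008) and Zhou et al. (2011). It first derives $\ell_2$ oracle inequalities for the regressions. It then truncates each true precision matrix to the selected graph, and controls the spectrum and inverse of the truncation. Finally, it expands the log-determinant there with an integral remainder and shows that the objective increases on a small sphere.

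In this paper we compare the refit $\hat\Omega$ with the truth $\Omega_0$ directly. On the selected graph, $\hat\Omega^{-1}-\Sigma_0$ equals the sampling error. Off the graph, $\hat\Omega-\Omega_0$ equals $-\Omega_0$. So every term in the inner product of these two differences has one known factor. The identity
$$(M-I)-(I-M^{-1})=(M-I)(I-M^{-1})$$
turns this observation into a Frobenius bound, with no prior control of $\hat\Omega$.

Several ingredients come from earlier work. The stationarity equation is due to Dempster (1972). Describing a Gaussian law by covariances on a graph and precision entries off it is the mixed parametrization (Barndorff-Nielsen, 1978; Lauritzen and Zwiernik, 2022). Up to sign and scale, our inner product is the symmetrized Stein loss. Soloff et al. (2020) bound that loss through first-order conditions for a sign-constrained estimator, and theirs is the closest argument to ours. Passing from the loss to a norm is an algebraic counterpart of the gradient inequality for self-concordant functions (Nesterov, 2004, Section 4.1). For the regressions we reprove what we need of the standard cone argument (Bickel et al., 2009; Lounici et al., 2011). Counting selected variables through sparse eigenvalues follows Zhang and Huang (2008) and Belloni and Chernozhukov (2013).

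The contributions are the resulting short proof, its deterministic refitting inequality (Lemma A.2), and an example showing that a sample size condition is necessary. Section 2 recalls the method, Section 3 states the results, and Section 4 compares the two proofs. Complete proofs are in the Appendix.

## 2. The Joint Structural Estimation Method

Let $n,p\ge2$. For $k=1,\dots,K$, we observe independent $n\times p$ matrices $\mathbf Y^k$ with independent $\mathcal N(0,\Sigma_0^k)$ rows. Write $\Sigma_0^k=(\sigma^k_{0,ij})$ and $\Omega_0^k=(\Sigma_0^k)^{-1}=(\omega^k_{0,ij})$. Centering the columns of $\mathbf Y^k$ and scaling them to length $\sqrt n$ gives $\mathbf X^k$. The sample correlation matrix is $\hat\Sigma^k=(\mathbf X^k)^T\mathbf X^k/n=(\hat\sigma^k_{ij})$.

For each $i\ne j$, prior information supplies a partition $\mathscr G^{ij}=\mathscr G^{ji}$ of $\{1,\dots,K\}$, whose cells are called *groups*. For any family $(a^k)$ and group $g$, put $a^{[g]}=(a^k)_{k\in g}$. We write $\|\cdot\|$ for the Euclidean or spectral norm. For a symmetric set $E$ of index pairs containing the diagonal, $A_E$ is the matrix $A$ with its entries outside $E$ set to zero, and $\mathcal S_E^+=\{\Omega\succ0:\Omega=\Omega_E\}$.

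JSEM has two steps.

**(I)** For each node $i$, let $\hat\theta_i=(\hat\theta_{ij}^k)$ be any minimizer of
$$\frac1n\sum_{k}\|\mathbf X_i^k-\mathbf X_{-i}^k\theta_i^k\|^2+2\lambda\sum_{j\ne i}\sum_{g\in\mathscr G^{ij}}\|\theta_{ij}^{[g]}\|,\tag{1}$$
where $\mathbf X^k_{-i}$ omits column $i$. Let $\hat E^k$ consist of the diagonal and all $(i,j)$ with $\hat\theta_{ij}^k\neq0$ or $\hat\theta_{ji}^k\ne0$.

**(II)** For each $k$, set
$$\hat\Omega^k=\operatorname*{argmin}_{\Omega\in\mathcal S^+_{\hat E^k}}\{\operatorname{tr}(\hat\Sigma^k\Omega)-\log\det\Omega\}.\tag{2}$$

## 3. Theoretical Results

### 3.1 Estimation Consistency

The coordinates of regression $i$ fall into *blocks* $b=(j,g)$, with $j\ne i$ and $g\in\mathscr G^{ij}$. Let $G_0$ be the largest number of blocks in one regression, and let $|g_{\max}|$ be the largest group size. The population regression coefficients are $\theta^k_{0,ij}=-\omega^k_{0,ij}/\omega^k_{0,ii}$. Put
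$$J_i=\{(j,g):\theta_{0,ij}^{[g]}\ne0\},\qquad s_i=|J_i|,\qquad s_0=\max_i s_i,\qquad S_0=\sum_i s_i .$$
The assumptions involve positive constants $\kappa,c_0,d_0$.

**(A1)** For every $i$ and every $\delta=(\delta_j^k)_{j\ne i,\,k\le K}$ with $\sum_{b\notin J_i}\|\delta_b\|\le3\sum_{b\in J_i}\|\delta_b\|$,
$$\frac1n\sum_k\|\mathbf X_{-i}^k\delta^k\|^2\ge\kappa^2\|\delta_{J_i}\|^2 .$$

**(A2)** Each $\Sigma_0^k$ has unit diagonal and eigenvalues in $[1/c_0,1/d_0]$.

Assumption (A2) is that of Ma and Michailidis (2016). Their (A1) with $s=2s_0$ implies ours with $\kappa=\kappa(2s_0)$. Since (A1) is a property of the sample, the theorem provides an event on which (A1) implies the bound.

**Theorem 1** (Ma and Michailidis, 2016, Theorem 1). *There are constants $c,C>0$, depending only on $\kappa,c_0,d_0$, with the following property. Assume (A2), let $q>1$, and take*
$$\lambda=\frac{2}{\sqrt{nd_0}}\Big(\sqrt{|g_{\max}|}+\frac{\pi}{\sqrt2}\sqrt{q\log G_0}\Big).\tag{3}$$
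*Suppose $n$ is large enough that*
$$\lambda\sqrt{S_0}\le c.\tag{4}$$
*Then there is an event of probability at least $1-2pG_0^{1-q}$ on which, whenever (A1) holds, the minimizers in (2) exist, are unique, and satisfy*
$$\frac1K\sum_{k=1}^K\|\hat\Omega^k-\Omega_0^k\|_F\le C\sqrt{\frac{S_0}{nK}}\Big(\sqrt{|g_{\max}|}+\frac{\pi}{\sqrt2}\sqrt{q\log G_0}\Big).\tag{5}$$

The proof, with explicit constants, is in Appendix A.

### 3.2 The Sample Size Condition

Condition (4) asks that $n$ be at least a constant multiple of
$$S_0\Big(\sqrt{|g_{\max}|}+\frac{\pi}{\sqrt2}\sqrt{q\log G_0}\Big)^2 .$$
The original theorem is written with $O(\cdot)$ and leaves this requirement implicit. Its proof imposes it explicitly, in both Section A.2 and Section A.3 of that paper. Without it, (5) is false as a bound uniform in the displayed parameters.

**Proposition 2.** *Let $K=1$, $c_0=5$, $d_0=1/5$ and $\kappa^2=1/6$. For every $C'>0$ there are a model satisfying (A2) and a sequence $q_n\to\infty$ such that, with $\lambda$ given by (3) and with probability tending to one, (A1) holds and*
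$$\|\hat\Omega-\Omega_0\|_F>C'\lambda\sqrt{S_0}.$$

Here $2pG_0^{1-q_n}\to0$, so the exceptional probability in Theorem 1 cannot account for the failure. The proof is in Appendix B.

## 4. Discussion

The proof is shorter than the original for two reasons.

First, Lemma A.2 replaces the entire refitting analysis. There is no truncated precision matrix, and hence no need to control its spectrum or its inverse. There is also no Taylor remainder, Kronecker product or choice of a sphere. The lemma applies to one graph at a time and gives existence of the refit as well.

Second, an omitted true edge lies in a true block, so the regression error is needed only on $J_i$. This removes the sorting argument used to bound the full $\ell_2$ error, together with the restricted eigenvalue on sets of size $2s_0$. The two regression bounds that remain come from one stationarity equation.

The argument also settles three points in the original proof.

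- After its equation (22), that proof bounds every $|\hat\sigma_{ij}^k-\sigma_{0,ij}^k|$ by a constant multiple of $\lambda/\sqrt K$. For singleton groups, fixed $p,q$ and $K\to\infty$, this is $o(n^{-1/2})$, below the fluctuation of a single sample correlation. We use the groupwise bound (11) instead.
- Its constant involves $\max_k\|\hat\Sigma^k\|$, which is at least $p/n$. Ours does not.
- It treats the standardized columns as exactly Gaussian. We account for centering and scaling.

We do not revisit the separate edge recovery theorem of Ma and Michailidis (2016), which concerns only step (I).

## Appendix A. Proof of Theorem 1

We use two standard facts, valid for all $t\ge0$ (Vershynin, 2012, Proposition 5.34 and Corollary 5.35; see also Davidson and Szarek, 2001).

**(F1)** If $f$ is a 1-Lipschitz function of a standard Gaussian vector, then $\mathbb P(f>\mathbb Ef+t)\le e^{-t^2/2}$.

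**(F2)** If $A$ is an $N\times m$ matrix of independent standard Gaussians, then with probability at least $1-2e^{-t^2/2}$, every unit vector $v$ satisfies $\big|\|Av\|-\sqrt N\big|\le\sqrt m+t$.

Put $L=q\log G_0$. We may assume $G_0\ge2$, since otherwise the probability claim is empty. By (A2), $d_0\le1\le\omega_{0,ii}^k\le c_0$.

Until the last paragraph of this appendix, assume $S_0\ge1$. Then some $\Sigma_0^k\neq I$ has trace $p$, so $d_0<1$. Set
$$C_1=\frac{288c_0}{\kappa\sqrt{d_0}}+\frac{9c_0}{2\kappa^2d_0},\qquad c=\min\Big\{\frac{1-\sqrt{d_0}}4,\ \frac1{2C_1}\Big\}.$$
By (4), $\lambda\le c\le1/4$.

### A.1 Regression

Write the centered columns in an orthonormal basis of $\mathbf 1^\perp$. This preserves inner products and produces $N=n-1$ independent $\mathcal N(0,\Sigma_0^k)$ rows. We may therefore take $\mathbf Y^k$ to have $N$ such rows, with
$$\mathbf X_j^k=\mathbf Y_j^k/\nu_j^k,\qquad \nu_j^k=\|\mathbf Y_j^k\|/\sqrt n .$$
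Define the residuals and normalized scores
$$\varepsilon_i^k=\mathbf Y_i^k-\sum_{j\ne i}\theta_{0,ij}^k\mathbf Y_j^k,\qquad z_{ij}^k=\sqrt{\omega_{0,ii}^k/n}\;\langle\mathbf X_j^k,\varepsilon_i^k\rangle .$$
For nonempty $T\subseteq\{1,\dots,p\}$, define the distortion
$$e_T^k=\max\Big\{\big|\|\mathbf Y^ku\|/\sqrt n-1\big|:\ \operatorname{supp}u\subseteq T,\ u^T\Sigma_0^ku=1\Big\}.$$

**Lemma A.1.** *With probability at least $1-2pG_0^{1-q}$,*
$$\|z_{ij}^{[g]}\|\le\tfrac12\lambda\sqrt{nd_0}\qquad\text{and}\qquad\|e_T^{[g]}\|\le2\lambda\sqrt{|T|}\tag{6}$$
*for all $i\ne j$, all $g\in\mathscr G^{ij}$ and all $T$.*

**Proof.** The residual $\varepsilon_i^k$ is $\mathcal N(0,I/\omega_{0,ii}^k)$ and is independent of $\mathbf X_j^k$. Hence $z_{ij}^{[g]}$ is a standard Gaussian vector. By (F1) with $t=\sqrt{2L}$, the first inequality fails for a given $(i,j,g)$ with probability at most $e^{-L}$.

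Next, $\sqrt n\,e_T^k=\max_{\|v\|=1}\big|\|A^kv\|-\sqrt n\big|$, where $A^k=\mathbf Y_T^k(\Sigma_{0,TT}^k)^{-1/2}$ is standard Gaussian. Integrating (F2) and using $\sqrt n-\sqrt N\le1$ gives
$$\{\mathbb E\,n(e_T^k)^2\}^{1/2}\le\sqrt{|T|}+3\le4\sqrt{|T|}.$$
So $\sqrt n\|e_T^{[g]}\|$ is a 1-Lipschitz function of $(A^k)_{k\in g}$ with mean at most $4\sqrt{|g||T|}$. By (F1) with $t=4\sqrt{|T|L}$, the second inequality fails for a given $(g,T)$ with probability at most $e^{-8|T|L}$. Since $p\le G_0+1\le e^{2L}$, summing over $T$ gives at most $\sum_{m\ge1}e^{-6mL}\le e^{-L}$.

There are at most $pG_0$ triples $(i,j,g)$, and $2pG_0e^{-L}=2pG_0^{1-q}$. ∎

From now on assume (6) and (A1); the rest of the argument for $S_0\geq1$ is deterministic. Taking $T=\{j\}$ gives $|\nu_j^k-1|\le2\lambda\le(1-\sqrt{d_0})/2$, so
$$\max\{\tfrac12,\sqrt{d_0}\}\le\nu_j^k\le\tfrac32.\tag{7}$$
Let $\theta_{ij}^{*k}=\theta_{0,ij}^k\nu_j^k/\nu_i^k$ be the true coefficients in standardized units. Their nonzero blocks are again $J_i$. Let $m_i$ be the number of nonzero blocks of $\hat\theta_i$.

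**Proposition A.1.** *For every $i$,*
$$\|(\hat\theta_i-\theta_i^*)_{J_i}\|\le\frac{3\lambda\sqrt{s_i}}{2\kappa^2},\qquad m_i\le\frac{144\,s_i}{\kappa^2d_0}.$$

**Proof.** Let $Z=\operatorname{diag}(\mathbf X_{-i}^1,\dots,\mathbf X_{-i}^K)/\sqrt n$, and let $y$ stack the vectors $\mathbf X_i^k/\sqrt n$. Put $\delta=\hat\theta_i-\theta_i^*$ and $\zeta=Z^T(y-Z\theta_i^*)$. The coordinates of $\zeta$ are $z_{ij}^k/\big(\nu_i^k\sqrt{n\omega_{0,ii}^k}\big)$, so (6) and (7) give $\|\zeta_b\|\le\lambda/2$ for every block $b$.

Stationarity in (1) reads
$$Z_b^TZ\delta=\zeta_b-\lambda u_b,\tag{8}$$
where $\|u_b\|\le1$, and $u_b=\hat\theta_{i,b}/\|\hat\theta_{i,b}\|$ whenever $\hat\theta_{i,b}\ne0$. For $b\notin J_i$ we have $\delta_b=\hat\theta_{i,b}$, so $\langle u_b,\delta_b\rangle=\|\delta_b\|$. Pairing (8) with $\delta_b$ and summing gives
$$\|Z\delta\|^2\le\frac{3\lambda}2\sum_{b\in J_i}\|\delta_b\|-\frac\lambda2\sum_{b\notin J_i}\|\delta_b\|\le\frac{3\lambda}{2}\sqrt{s_i}\,\|\delta_{J_i}\|.$$
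The middle expression is nonnegative, so (A1) applies to $\delta$. Thus
$$\kappa\|\delta_{J_i}\|\le\|Z\delta\|\le\frac{3\lambda\sqrt{s_i}}{2\kappa},\tag{9}$$
which proves the first claim.

Let $\hat Z$ consist of the columns of $Z$ in the $m_i$ selected blocks. Up to column order, it is block diagonal with at most $m_i$ columns from each $\mathbf X^k/\sqrt n$. By (6), (7) and (A2),
$$\|\hat Z\|^2\le\frac4{d_0}(1+2\lambda\sqrt{m_i})^2\le\frac8{d_0}(1+4\lambda^2m_i).$$
On each selected block, (8) gives $\|Z_b^TZ\delta\|\ge\lambda/2$. Summing squares and using (9),
$$m_i\le\frac4{\lambda^2}\|\hat Z\|^2\|Z\delta\|^2\le\frac{72s_i}{\kappa^2d_0}+\frac{288\lambda^2s_i}{\kappa^2d_0}\,m_i .$$
The last coefficient of $m_i$ is at most $1/2$, because $\lambda\sqrt{s_i}\le 1/(2C_1)\le\kappa\sqrt{d_0}/24$. The second claim follows. ∎

### A.2 Selecting Edge Set

Define the sampling error on the selected graph and the signal omitted from it:
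$$W^k=(\hat\Sigma^k-\Sigma_0^k)_{\hat E^k},\qquad B^k=\Omega_0^k-(\Omega_0^k)_{\hat E^k}.$$

**Corollary A.1.** *We have*
$$\Big(\sum_k\|B^k\|_F^2\Big)^{1/2}\le\frac{9c_0}{2\kappa^2}\lambda\sqrt{S_0},\qquad\Big(\sum_k\|W^k\|_F^2\Big)^{1/2}\le\frac{288}{\kappa\sqrt{d_0}}\lambda\sqrt{S_0}.\tag{10}$$

**Proof.** If $B_{ij}^k\ne0$, then $\hat\theta_{ij}^k=0$ and the coordinate $(j,k)$ lies in a block of $J_i$. By (7), $|B_{ij}^k|\le3c_0|\hat\theta_{ij}^k-\theta_{ij}^{*k}|$. Summing squares and applying Proposition A.1 gives the first bound.

For the second, fix $i\neq j$ and $k$, and put $e=e^k_{\{i,j\}}\le2\sqrt2\lambda\le1$. For $u$ supported on $\{i,j\}$,
$$\big|\|\mathbf Y^ku\|^2/n-u^T\Sigma_0^ku\big|\le3e\,u^T\Sigma_0^ku .$$
Taking $(u_i,u_j)=(1,\pm1)$ and subtracting gives $|\nu_i^k\nu_j^k\hat\sigma_{ij}^k-\sigma_{0,ij}^k|\le3e$. Also $|\nu_i^k\nu_j^k-1|\le3e$ and $|\hat\sigma_{ij}^k|\le1$. Hence $|\hat\sigma_{ij}^k-\sigma_{0,ij}^k|\le6e$, and (6) yields
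$$\|\hat\sigma_{ij}^{[g]}-\sigma_{0,ij}^{[g]}\|^2\le288\lambda^2.\tag{11}$$
The diagonal of $W^k$ vanishes, and each selected edge comes from a selected block at one of its two endpoints. Therefore $\sum_k\|W^k\|_F^2\le2\cdot288\lambda^2\sum_im_i$. Now apply Proposition A.1. ∎

### A.3 Refitting

**Lemma A.2.** *Let $\Sigma=\Omega^{-1}$ be symmetric with eigenvalues in $[1/c_0,1/d_0]$. Let $S$ be a symmetric matrix, and let $E$ be a symmetric set of pairs containing the diagonal. Put $W=(S-\Sigma)_E$ and $B=\Omega-\Omega_E$, and suppose that*
$$\eta:=c_0\|W\|_F+\|B\|_F/d_0\le1/2 .$$
*Then $\operatorname{tr}(S\Gamma)-\log\det\Gamma$ has a unique minimizer $\hat\Omega$ over $\Gamma\in\mathcal S_E^+$, and $\|\hat\Omega-\Omega\|_F\le3c_0\eta$.*

**Proof.** On $\mathcal S_E^+$ we have $\operatorname{tr}(S\Gamma)=\operatorname{tr}\{(\Sigma+W)\Gamma\}\ge\operatorname{tr}(\Gamma)/(2c_0)$. The strictly convex objective therefore has compact sublevel sets, and hence a unique minimizer. Stationarity gives $(\hat\Omega^{-1})_E=S_E$.

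Put $\Delta=\hat\Omega-\Omega$ and $D=\Sigma-\hat\Omega^{-1}$. Then $D=-W$ on $E$ and $\Delta=-B$ off $E$, so
$$h:=\operatorname{tr}(D\Delta)\le\|W\|_F\|\Delta\|_F+\|B\|_F\|D\|_F.\tag{12}$$
With $M=\Sigma^{1/2}\hat\Omega\Sigma^{1/2}\succ0$, define
$$P=\Sigma^{1/2}\Delta\Sigma^{1/2}=M-I,\qquad Q=\Omega^{1/2}D\Omega^{1/2}=I-M^{-1},$$
and let $R=(\|P\|_F^2+\|Q\|_F^2)^{1/2}$. Then $\|\Delta\|_F\le c_0R$ and $\|D\|_F\le R/d_0$, so (12) gives $h\le\eta R$.

The matrix $P-Q=M+M^{-1}-2I=PQ$ is positive semidefinite and has trace $h$. Its Frobenius norm is therefore at most $h$, and
$$R^2=2\operatorname{tr}(PQ)+\|P-Q\|_F^2\le2h+h^2\le2\eta R+\eta^2R^2 .$$
Thus $R\le2\eta/(1-\eta^2)\le3\eta$. ∎

**Proof of Theorem 1.** Let $\eta_k=c_0\|W^k\|_F+\|B^k\|_F/d_0$. By (10) and (4),
$$\Big(\sum_k\eta_k^2\Big)^{1/2}\le C_1\lambda\sqrt{S_0}\le\frac12 .$$
So Lemma A.2 applies to every $k$. By the Cauchy–Schwarz inequality,
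$$\frac1K\sum_k\|\hat\Omega^k-\Omega_0^k\|_F\le\frac{3c_0}{\sqrt K}\Big(\sum_k\eta_k^2\Big)^{1/2}\le3c_0C_1\lambda\sqrt{\frac{S_0}K}.$$
This is (5) with $C=6c_0C_1/\sqrt{d_0}$.

It remains to treat $S_0=0$, where every $\Sigma_0^k=I$ and (4) is vacuous. For $i\ne j$, $\hat\sigma_{ij}^k$ has the law of $\xi_1/\|\xi\|$ with $\xi\sim\mathcal N(0,I_N)$. Since $N\xi_1^2/\|\xi\|^2$ is the conditional mean of $\xi_1^2$ given $\xi/\|\xi\|$, Jensen's inequality gives $\mathbb E\exp\{N(\hat\sigma_{ij}^k)^2/4\}\le\sqrt2$. Moreover, $N\ge n/2$ implies $N\lambda^2/4\ge|g|/2+L$. By independence over $k$ and Markov's inequality,
$$\mathbb P(\|\hat\sigma_{ij}^{[g]}\|\ge\lambda)\le2^{|g|/2}e^{-N\lambda^2/4}\le e^{-L}.$$
So with probability at least $1-pG_0^{1-q}$, all these norms are below $\lambda$. Expanding the square in (1) then shows that zero is its unique minimizer. Hence $\hat\Omega^k=I=\Omega_0^k$ for all $k$. ∎

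## Appendix B. Proof of Proposition 2

We build a model in which selection keeps positive correlations and discards the negative ones that cancel them. The refit then acquires a large eigenvalue. A related effect of entrywise positive parts appears in Soloff et al. (2020, Theorem 5).

**The model.** Let $m$ be a large multiple of 3. Let $\ell$ be a multiple of $\binom m{m/3}$, sufficiently large in terms of $m$, and put $a=\ell^{-1/2}$. Take disjoint node sets $U$ and $V$ of sizes $m$ and $\ell$. Assign to each $v\in V$ a subset $U_v\subset U$ of size $m/3$, using all such subsets equally often. Let $w_v\in\mathbb R^U$ equal $1$ on $U_v$ and $-1/2$ elsewhere. Then
$$\mathbf 1^Tw_v=0,\qquad\|w_v\|^2=\frac m2,\qquad\frac1\ell\sum_vw_vw_v^T=\frac{m}{2(m-1)}\Big(I-\frac{\mathbf 1\mathbf 1^T}m\Big).$$
Let $Y_U\sim\mathcal N(0,(1-a)I+a\mathbf 1\mathbf 1^T)$. With standard Gaussians $\xi_v$, independent of each other and of $Y_U$, set
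$$Y_v=\frac a{1-a}w_v^TY_U+\tau\xi_v,\qquad\tau^2=1-\frac{a^2m}{2(1-a)}.$$

All variances equal one. For large $\ell$, the covariance of $(Y_U,\tau\xi)$ has eigenvalues in $[4/5,5/4]$, and the matrix with rows $aw_v^T/(1-a)$ has norm at most one. The map $(Y_U,\tau\xi)\mapsto Y$ and its inverse thus have norm at most 2. So $\Sigma_0$ has eigenvalues in $[1/5,5]$, and (A2) holds. As $n\to\infty$ we have $\hat\Sigma\to\Sigma_0$ in probability, so (A1) holds with $\kappa^2=1/6$ and probability tending to one.

The variables in $V$ are conditionally independent given $Y_U$. Hence $S_0\le m^2+2m\ell\le3m\ell$.

**The selected graph.** Let $H$ join all pairs in $U$, and join each $v$ to the nodes of $U_v$. On edges of $H$ we have $\sigma_{0,ij}=a$. For large $\ell$, all other off-diagonal entries satisfy $|\sigma_{0,ij}|\le a/2$.

Let $T$ be the $H$-neighborhood of a node $i$. We claim that $x=\Sigma_{0,TT}^{-1}\mathbf 1$ has positive entries. For $i\in V$, this holds because $\Sigma_{0,TT}$ is an equicorrelation matrix. For $i\in U$, split $T$ into $T_1=U\setminus\{i\}$ and $T_2=\{v:i\in U_v\}$. By symmetry, $\Sigma_{0,TT}$ preserves the span of $\mathbf 1_{T_1}$ and $\mathbf 1_{T_2}$, and
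$$\mathbf 1_{T_1}^T\Sigma_{0,TT}\mathbf 1_{T_2}=-a|T_2|<0 .$$
A positive definite $2\times2$ matrix with negative off-diagonal entry has an entrywise positive inverse. This proves the claim.

Fix $\lambda<a$ so close to $a$ that, for every $i$ and every $j\notin T\cup\{i\}$,
$$|\sigma_{0,ji}-(a-\lambda)\Sigma_{0,jT}\,x|<\lambda .$$
Choose $q_n$ so that (3) gives this $\lambda$ for all large $n$. Then $q_n\to\infty$. The vector $\hat\Sigma_{TT}^{-1}(\hat\Sigma_{Ti}-\lambda\mathbf 1)$ converges in probability to $(a-\lambda)x$. With probability tending to one it is therefore positive and, extended by zero, satisfies the stationarity conditions of (1). It is then the unique minimizer, since $\hat\Sigma\succ0$. So step (I) selects $H$ with probability tending to one.

**The refit.** Let $\hat\beta_v$ and $\hat\tau_v^2\le1$ be the coefficients and residual variance of the sample regression of $\mathbf X_v$ on $\mathbf X_{U_v}$. Consider the Gaussian law in which the variables in $U$ have covariance $\hat\Sigma_{UU}$ and those in $V$ follow these regressions with independent errors. Its precision matrix is supported on $H$ and the diagonal, and its covariance agrees with $\hat\Sigma$ there. That precision matrix satisfies the stationarity equation of (2), so it equals $\hat\Omega$. Consequently,
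$$\frac{\mathbf 1_U^T\hat\Omega\mathbf 1_U}m\ge\frac1m\sum_v\frac{(\mathbf 1^T\hat\beta_v)^2}{\hat\tau_v^2}\ge\frac1m\sum_v(\mathbf 1^T\hat\beta_v)^2\ \xrightarrow{\ \mathbb P\ }\ \frac{m}{9\{1+(m/3-1)a\}^2}.$$
The limit exceeds $m/10$ for large $\ell$. Since $\|\Omega_0\|\le5$, with probability tending to one
$$\|\hat\Omega-\Omega_0\|_F\ge\frac m{10}-5,\qquad\text{whereas}\qquad\lambda\sqrt{S_0}\le\sqrt{3m}.$$
Taking $m$ large in terms of $C'$ completes the proof. ∎
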